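# Efficient, Pareto improving and strategy-proof processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether efficient, Pareto improving local changes can be carried out when each party's gradient is private information. Suppose that the feasible changes form a linear space of dimension at least three, size is Euclidean, and gradients may point in any direction. Then, up to a constant factor, exactly one rule is efficient, Pareto improving and locally strategy-proof. It moves by the Gaussian first moment of the cone of Pareto improving directions. If Pareto improvement is not required, the efficient, locally strategy-proof rules correspond one to one to monotone constant-sum games. No continuity or symmetry of the rule is assumed. Conversely, with at least two parties, at least three dimensions and a strictly convex norm, the three requirements are compatible only if the feasible cone is a linear space and the norm is Euclidean.

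keywords: Pareto improvement, planning procedure, local strategy-proofness, constant-sum game

JEL Classification: C71, C78, D71, D82, H21

## 1 Introduction

Consider a mediator who adjusts a tariff schedule, a little at a time, on behalf of $n\ge2$ countries. Every adjustment should benefit every country, and no other adjustment of the same size should benefit them all more. Yun [17] shows how to compute such adjustments from the gradients of the countries' welfare functions. The mediator, however, has to ask for the gradients, and a country may do better by misreporting. We determine when this can be prevented, and how.

Let $N=\{1,\dots,n\}$. The feasible local changes form a closed convex cone $K$. After passing to its span and projecting the gradients, we may suppose that $K$ has non-empty interior in $R^l$. A *profile* $v=(v_1,\dots,v_n)$ lists the directions of the gradients as unit vectors. Its cone of Pareto improving changes is
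$$F(v)=\{d\in K \mid v_i\cdot d>0,\ \text{all } i\}.$$
As in [17], when $F(v)\neq\emptyset$, a non-zero change in $K$ is *efficient* if no change in $K$ of equal size is strictly better for all parties.

A *rule* assigns a change $d(v)\in K$ to every profile. It chooses a speed as well as a direction. We call the rule

- *efficient* if $d(v)$ is zero or efficient whenever $F(v)\ne\emptyset$;
- *Pareto improving* if $v_i\cdot d(v)\ge0$ for all $i$ and $v$, and $d(v)\in F(v)$ whenever $F(v)\neq\emptyset$;
- *strategy-proof* if $v_i\cdot d(v)\ge v_i\cdot d(v_i',v_{-i})$ for all $i$, $v$ and $v_i'$.

The last condition is the local strategy-proofness of the planning literature: no party can raise its current rate of gain by lying. We do not treat far-sighted manipulation of a whole path.

Let $K=R^l$. The two procedures of [17] are as follows.

**Program 1.** Given positive $\{c_i\}$, find the shortest vector in the convex hull of $\{c_iv_i\}$.

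**Program 2.** Given positive $\{\lambda_i\}$ summing to one, maximize $\prod_i(v_i\cdot d)^{\lambda_i}$ subject to $|d|\le1$ and $v_i\cdot d\ge0$, all $i$.

We propose a third. With $\xi$ a standard Gaussian vector in $R^l$, let
$$d^*(v)=\sqrt{2\pi}\;E\big[\xi\,1\{\xi\in F(v)\}\big]. \tag{1}$$
One may think of drawing a proposal at random and adopting it if nobody objects. The rule carries out the average result. Although the individual proposals are typically inefficient, their average is efficient.

For an illustration, take $v_1=(1,0,0)$, $v_2=(0,1,0)$ and $v_3=\frac13(2,2,1)$. Program 1, with equal $c_i$ and a step of unit length, chooses $(1,1,0)/\sqrt2$. Party 3 gains $0.943$. If it reports $(0,0,1)$, the step becomes $(1,1,1)/\sqrt3$ and its gain rises to $0.962$. Under (1), the truthful step is about $(0.494,0.494,0.034)$ and party 3 gains $0.671$. The same lie produces $\frac14(1,1,1)$. Party 3 obtains the direction it wanted, but the process slows and its gain falls to $0.417$.

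We prove three results for $l\ge3$.

1. For $K=R^l$ and Euclidean size, the efficient, strategy-proof rules are exactly the averages of votes on a Gaussian proposal. The voting scheme is an arbitrary monotone constant-sum game (Theorem 5).
2. In the same setting, the only efficient, Pareto improving, strategy-proof rules are the positive multiples of $d^*$ (Theorem 6). Thus incentives leave no choice of share ratios or bargaining weights. They force equal treatment of the parties, and they determine the speed up to the unit of time.
3. If $K\neq R^l$, or if size is measured by a strictly convex norm that is not Euclidean, no rule has all three properties (Theorem 8).

Fujigaki and Sato [8], Laffont and Maskin [14] and Champsaur and Rochet [4] study locally strategy-proof procedures for public goods, with a private good available for compensation. They do not require efficiency relative to the size of the step. Closest to our setting, Benjamin, Heffetz, Kimball and Szembrot [3] obtain a strategy-proof rule by adding the normalized gradients; see also the axiomatic study [2]. Their rule belongs to our family. It is proportional to $d^*$ for two parties, but is not Pareto improving for three or more.

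Efficiency in the usual sense tends to give dictatorial conclusions. Hylland [11] obtains random dictatorship for lotteries over finitely many alternatives. Chen and Wang obtain dictatorship for choice on a strictly convex frontier [5], and study when truthful lotteries on a sphere must be random dictatorships [6]. The latter paper also makes use of profiles with two camps.

It is well known that voting on an exogenous proposal is strategy-proof. See Gibbard [9], Hagerty and Rogerson [10] and, for linear preferences, Wojtowicz et al. [16]. Our contribution is the efficiency of the Gaussian average and, principally, the converse statements. The proofs use a symmetry of cross derivatives that has the form of John's equations [12]. Barberà, Bogomolnaia and van der Stel [1] use cross derivatives to study smooth strategy-proof rules.

In Section 3, we show that for $n,l\ge3$ no choice of speed makes either program strategy-proof. We also study the process generated by $d^*$, and relate the results to exchange processes.

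### 1.1 Mathematical Preliminaries

We extend a rule to non-zero reports by making it homogeneous of degree zero in each report. A profile is *polarized* if it contains at most two distinct directions. For $S\subset N$, $d^S(a,b)$ is the change chosen when the members of $S$ report $a$ and the others report $b$. A *monotone constant-sum game* is a real function $\varphi$ on the subsets of $N$, non-decreasing under inclusion, with
$$\varphi(\emptyset)=0,\qquad \varphi(S)+\varphi(N\setminus S)=\varphi(N).$$

Let $K=R^l$, $F(v)\ne\emptyset$, and let $C$ be the convex cone generated by $\{v_i\}$. Then a non-zero $d$ is efficient if and only if $d\in C$ (compare [17, Lemma 1]). Indeed, if $d\in C$ and $d'$ is strictly better for all, then $d\cdot d'>d\cdot d$, so $|d'|>|d|$. If $d\notin C$, its projection on $C$ is shorter and weakly better for all. Adding a suitable element of $F(v)$ restores the length and makes it strictly better.

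A convex function with a continuous selection of subgradients on an open set is continuously differentiable there. The convexity assertion in the next lemma is standard [15].

**Lemma 1** *Let $d$ be strategy-proof.*

*(a) $u_i(v)=v_i\cdot d(v)$ is convex and positively homogeneous in $v_i$, with subgradient $d(v)$. The rule is bounded and Lebesgue measurable.*

*(b) Fixing some reports, or making a group submit one common report, gives a strategy-proof rule for fewer parties.*

*(c) If $n=2$ and $U(a)=a\cdot d(a,a)$ is differentiable at $z\neq 0$, then $d(a,b)\to d(z,z)$ as $(a,b)\to(z,z)$.*

*(d) If $d$ agrees almost everywhere with a continuous strategy-proof rule $d'$, then $d=d'$.*

**Proof.** We have $u_i(v)=\max_{a}v_i\cdot d(a,v_{-i})$, which gives the first assertion. Changing any report to $a$ cannot lower $a\cdot d$. Doing so one party at a time proves (b). It also gives $a\cdot d(v)\le a\cdot d(a,\dots,a)$ for every $a$, so $d$ is bounded.

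By induction on $n$, $u_1$ is measurable in $v_{-1}$. Being continuous in $v_1$, it is jointly measurable. Its left and right partial derivatives in $v_1$ are measurable, agree almost everywhere, and enclose the coordinates of $d$. This completes (a).

For (c), we have $y\cdot d(a,b)\le U(y)$ for all $y$, and $a\cdot d(a,b)\ge a\cdot d(b,b)\to U(z)$. Thus every cluster point of $d(a,b)$ is a subgradient of $U$ at $z$, as is $d(z,z)$.

For (d), take almost any $v_{-1}$. The convex functions $u_1$ and $u_1'$ of $v_1$ agree almost everywhere, hence everywhere. Since $u_1'$ is differentiable away from zero, their subgradients agree. So for every $v_1$, the rules $d(v_1,\cdot)$ and $d'(v_1,\cdot)$ agree almost everywhere. Now use induction. ■

We use the following facts about the Hermite polynomials $H_\alpha$, where $\alpha$ is a multi-index. They form an orthogonal basis of Gaussian $L^2$, and $H_\alpha$ has the parity of $|\alpha|$. The derivative $\partial^\alpha$ of $x\mapsto Ef(x+\xi)$ at zero is $E[f(\xi)H_\alpha(\xi)]$. If $a,a'$ are independent standard Gaussian vectors and $b=\rho a+\sqrt{1-\rho^2}\,a'$ with $0<\rho<1$, the density of $(a,b)$ relative to an independent pair is
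$$\sum_\alpha \rho^{|\alpha|}H_\alpha(a)H_\alpha(b)/\alpha!,$$
with convergence in $L^2$ (Mehler's formula).

We also use Kakutani's theorem [13]. If a real normed space has dimension at least three and every two-dimensional subspace is the range of a linear projection of norm one, then its norm comes from an inner product.

## 2 Main Results

Until Section 2.1, $K=R^l$ and size is Euclidean. Let $A(\xi)=\{i\mid v_i\cdot\xi>0\}$ be the set of parties who favor the proposal $\xi$. For a monotone constant-sum game $\varphi$, define
$$d_\varphi(v)=\sqrt{2\pi}\;E\big[\varphi(A(\xi))\,\xi\big].$$

**Lemma 2** *The rule $d_\varphi$ is efficient, strategy-proof and Lipschitz on unit profiles. For unit vectors $a,b$,*
$$d_\varphi^S(a,b)=\varphi(S)\,a+\varphi(N\setminus S)\,b. \tag{2}$$

**Proof.** A truthful report puts $i$ in $A(\xi)$ exactly when $v_i\cdot\xi>0$. By monotonicity, this maximizes $\varphi(A(\xi))\,v_i\cdot\xi$ for each $\xi$. So the rule is strategy-proof.

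Suppose $v_i\cdot z\ge0$, all $i$. Then $E\varphi(A(\xi+tz))$ is non-decreasing in $t$. Its derivative at zero is $E[\varphi(A(\xi))\,\xi\cdot z]$, so $z\cdot d_\varphi(v)\ge0$. By Farkas' lemma, $d_\varphi(v)$ is in the cone generated by $\{v_i\}$. So the rule is efficient.

Turning one report through an angle $\theta$ alters the integrand only on an event of probability $\theta/\pi$ that is independent of $|\xi|$. This gives the Lipschitz property.

At a polarized profile, the constant-sum property gives
$$\varphi(A(\xi))=\varphi(S)1\{a\cdot\xi>0\}+\varphi(N\setminus S)1\{b\cdot\xi>0\}.$$
Since $E[\xi\,1\{a\cdot\xi>0\}]=a/\sqrt{2\pi}$, (2) follows. ■

For the converse, we first solve the case of two parties.

**Lemma 3** *Let $n=2$ and $l\ge3$. If $d$ is efficient and strategy-proof, there are constants $\alpha,\beta\ge0$ such that $d(a,b)=\alpha a+\beta b$ for all unit vectors $a,b$.*

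**Proof.** Let $a,b$ be unit vectors at an angle $\theta\in(0,\pi)$. By efficiency, $d(a,b)$ lies in their span. Move $a$ along a smooth curve $a(t)$ on the sphere, keeping its angle with $b$ fixed. The Lipschitz function $u_1(a(t),b)$ has derivative $d(a(t),b)\cdot\dot a(t)=0$ almost everywhere. Since $l\ge3$, the unit vectors at angle $\theta$ from $b$ form a connected sphere. Thus $u_1(\cdot,b)$ is invariant under the orthogonal maps fixing $b$. Likewise $u_2(a,b)=g(\theta,a)$ for a function $g$ that is continuous in $\theta$.

We show that $g$ does not depend on $a$. Let $a'$ make an angle $\theta'\in(\theta,\pi)$ with $b$. Choose an orthogonal map $O$ fixing $b$ such that $a''=Oa'$ is on the meridian from $b$ through $a$. By invariance, $Od(a',b)$ is a subgradient of $u_1(\cdot,b)$ at $a''$. Hence $y=d(a,b)-Od(a',b)$ satisfies $a\cdot y\ge0\ge a''\cdot y$. Since
$$\sin(\theta'-\theta)\,b=\sin\theta'\,a-\sin\theta\,a'',$$
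we get $b\cdot y\ge0$. That is, $g(\theta,a)\ge g(\theta',a')$.

Now fix $\theta$, and take distinct $a,a'$ at an angle less than $2\min\{\theta,\pi-\theta\}$. For every $\theta'$ slightly larger than $\theta$, there is a $b$ at angle $\theta$ from $a$ and $\theta'$ from $a'$. Letting $\theta'\downarrow\theta$ gives $g(\theta,a)\ge g(\theta,a')$. Exchanging $a$ and $a'$ gives equality. So $g(\theta,\cdot)$ is locally constant, hence constant. We may write $u_2=g(\theta)$ and, in the same way, $u_1=f(\theta)$.

The numbers $f(\theta),g(\theta)$ determine $d(a,b)$ in the span of $a,b$. Thus $d$ is continuous on independent pairs, and $f,g$ are continuously differentiable on $(0,\pi)$. Let $e$ be the unit tangent at $a$ pointing away from $b$. Then $d=\nabla_au_1=fa+f'e$ and $b=\cos\theta\,a-\sin\theta\,e$. This and the corresponding calculation for party 2 give
$$g=f\cos\theta-f'\sin\theta,\qquad f=g\cos\theta-g'\sin\theta .$$
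This linear system has a two-dimensional space of solutions on $(0,\pi)$, namely $f=\alpha+\beta\cos\theta$, $g=\beta+\alpha\cos\theta$. So $d=\alpha a+\beta b$ on independent pairs, and efficiency gives $\alpha,\beta\ge0$. Lemma 1(d) covers $b=\pm a$. ■

Efficiency is of less direct help when there are many parties, since the cone generated by the reports may have an interior. The next lemma removes this difficulty.

**Lemma 4** *Let $d,d'$ be strategy-proof rules that agree on polarized profiles. If $d'$ is continuous, then $d=d'$.*

**Proof.** We use induction on $n$, the case $n\le2$ being trivial. Let $n\ge3$. By Lemma 1(b) and the induction hypothesis, the rules agree whenever two reports coincide. Fix $v_4,\dots,v_n$, and let $D(a,b,c)$ be the difference $d-d'$ as a function of the first three reports.

For fixed $c$, the function $a\cdot d(a,a,c)=a\cdot d'(a,a,c)$ is differentiable in $a\neq 0$. By Lemma 1(c),
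$$D(a,b,c)\to0\quad\text{as } b\to a. \tag{3}$$
The same holds for the other two pairs. By Lemma 1(d), it is enough to prove that $D=0$ almost everywhere.

*Step 1: relations among the Hermite coefficients.* Let
$$G(x_1,x_2,x_3)=ED(x_1+\xi_1,\,x_2+\xi_2,\,x_3+\xi_3),$$
with independent standard Gaussian $\xi_i$. The function $G$ is smooth. By Lemma 1(a), it is a gradient in each $x_i$, so $\partial G_m/\partial x_{ik}=\partial G_k/\partial x_{im}$.

Given $p=(p_1,p_2,p_3)$, differentiate $G$ at zero $p_i$ times in $x_i$, for each $i$. In the resulting tensor, the component index of $G$ can be exchanged with any other index. The tensor is therefore fully symmetric. We regard it as a linear functional $T_p$ on homogeneous polynomials of degree $p_1+p_2+p_3+1$ in $w\in R^l$:
$$E\big[D_m(\xi_1,\xi_2,\xi_3)H_\alpha(\xi_1)H_\beta(\xi_2)H_\delta(\xi_3)\big]=T_{|\alpha|,|\beta|,|\delta|}\big(w^{\alpha+\beta+\delta}w_m\big). \tag{4}$$

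Replacing $x_i+\xi_i$ by $t(x_i+\xi_i)$, $t>0$, does not change $G$. Differentiating at $t=1$ gives $x_i\cdot\nabla_iG+\Delta_iG=0$, where $\Delta_i$ is the Laplacian in $x_i$. Take derivatives of this identity at zero. With $e_i$ the $i$th unit multi-index,
$$p_i\,T_p(R)=-T_{p+2e_i}(|w|^2R) \tag{5}$$
for every homogeneous polynomial $R$ of the appropriate degree. For $i\ne j$, apply (5) to $T_{p+2e_i+2e_j}$ in two ways:
$$p_i\,T_{p+2e_j}=p_j\,T_{p+2e_i}. \tag{6}$$

When the $j$th index is positive, (6) lets us move two units from the $i$th index to the $j$th. If the $i$th index is positive and even, repetition ends with a factor zero. Hence:

> If $p$ has at least two positive entries, then $T_p=0$ unless all its positive entries are odd.

Put $\kappa_1=1$ and $\kappa_{s+2}=s\kappa_s$ for odd $s$. For odd $s,t,r$, (6) also shows that $T_{s,t,0}/(\kappa_s\kappa_t)$ depends only on $s+t$, and that $T_{s,t,r}$ is a multiple of $T_{1,1,s+t+r-2}$.

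Write $D=\sum_{S\subset\{1,2,3\}}D_S$, where $D_S$ collects the Hermite terms with $p_i>0$ exactly for $i\in S$. Each $D_S$ depends only on the reports in $S$ and has mean zero in each of them. It is bounded, being a signed sum of conditional expectations of $D$. We have shown that $D_S$ is odd in each of its arguments when $|S|\ge2$. Moreover $T_{s,t,0}=T_{t,s,0}$, so (4) shows that $D_{12}$ is symmetric in its two arguments. The same is true of $D_{13}$ and $D_{23}$.

*Step 2: the terms with at most two arguments vanish.* Let $a,a',c$ be independent standard Gaussian vectors and $b=\rho a+\sqrt{1-\rho^2}\,a'$. By (3) and dominated convergence, for square integrable $g,k$,
$$E[D(a,b,c)\,g(a)\,k(c)]\to0\quad\text{as }\rho\uparrow1. \tag{7}$$
For $\rho<1$, the triple $(a,b,c)$ has a density, so we may substitute $\sum_SD_S$ for $D$. Also $D_2(b)\to D_2(a)$ and $D_{23}(b,c)\to D_{23}(a,c)$ in $L^2$.

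Take $g$ and $k$ odd. The terms with $3\notin S$ and the term $S=\{3\}$ have expectation zero. So does the term $S=\{1,2,3\}$, by the symmetry $(a,b)\mapsto(-a,-b)$. Thus (7) gives $D_{13}+D_{23}=0$, as functions of two arguments. Permuting the parties and using the symmetry of these functions, we also get $D_{12}+D_{13}=0$ and $D_{12}+D_{23}=0$. So all three vanish.

Next take $k=1$ and $g$ arbitrary. Then (7) gives $D_\emptyset+D_1+D_2=0$, as functions of one argument. Taking means, $D_\emptyset=0$. Permuting the parties gives $D_1=D_2=D_3=0$.

*Step 3: the last term vanishes.* Take $g=1$ and $k=H_\delta$, with $r=|\delta|$ odd, and let $R=w^\delta w_m$. By Mehler's formula and (4),
$$E[D_m(a,b,c)H_\delta(c)]=\sum_{s\text{ odd}}\frac{\rho^s}{s!}\,T_{s,s,r}(|w|^{2s}R)
=T_{1,1,r}(|w|^2R)\sum_{s\text{ odd}}\frac{\kappa_s^2\rho^s}{s!}.$$
The second equality uses (5) in the first two indices. The last sum is $\arcsin\rho$. So (7) implies $T_{1,1,r}(|w|^2R)=0$ for every odd $r$ and every homogeneous $R$ of degree $r+1$.

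Applying (5) in the third index, $rT_{1,1,r}(R')=-T_{1,1,r+2}(|w|^2R')=0$ for every homogeneous $R'$ of degree $r+3$. Thus $T_{1,1,r}=0$. By Step 1, all coefficients of $D_{123}$ vanish. ■

The three lemmas give the classification.

**Theorem 5** *Let $K=R^l$ with Euclidean size, $l\ge3$ and $n\ge2$. A rule is efficient and strategy-proof if and only if it equals $d_\varphi$ for a monotone constant-sum game $\varphi$. The game is unique.*

**Proof.** Sufficiency and the uniqueness of $\varphi$ follow from Lemma 2. Let $d$ be efficient and strategy-proof. For each non-empty proper subset $S$, the two-party rule $d^S$ has the same properties. By Lemma 3 and the identity $d^S(a,b)=d^{N\setminus S}(b,a)$, there are numbers $\varphi(S)$ with
$$d^S(a,b)=\varphi(S)a+\varphi(N\setminus S)b .$$
Setting $a=b$ shows that $\varphi(S)+\varphi(N\setminus S)$ does not depend on $S$. Call it $\varphi(N)$ and put $\varphi(\emptyset)=0$. The displayed formula then holds for all $S$.

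A party $i\notin S$ whose gradient is $a$ cannot gain by reporting $b$. Therefore
$$[\varphi(S\cup\{i\})-\varphi(S)]\,(1-a\cdot b)\ge0,$$
and $\varphi$ is monotone. By Lemma 2, $d_\varphi$ is continuous and strategy-proof, and agrees with $d$ on polarized profiles. By Lemma 4, $d=d_\varphi$. ■

These games form a convex cone of dimension $2^{n-1}$. Pareto improvement selects one ray.

**Theorem 6** *Let $K=R^l$ with Euclidean size, and $n\ge2$. The rule $d^*$ is efficient, Pareto improving and strategy-proof. If $l\ge3$, its positive multiples are the only rules with these properties.*

**Proof.** Let $\varphi^*(\emptyset)=0$, $\varphi^*(N)=1$, and $\varphi^*(S)=\frac12$ otherwise. This is a monotone constant-sum game, and
$$\varphi^*(A)=\tfrac12\big(1+1\{A=N\}-1\{A=\emptyset\}\big).$$
The symmetry $\xi\mapsto-\xi$ gives $d_{\varphi^*}=d^*$. So $d^*$ is efficient and strategy-proof. If $F(v)$ is empty, $d^*(v)=0$. Otherwise $F(v)$ is open and has positive probability, and (1) gives $v_i\cdot d^*(v)>0$, all $i$.

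Conversely, let $l\geq 3$. By Theorem 5, a rule with the three properties is some $d_\varphi$. For a non-empty proper subset $S$, (2) gives $\varphi(S)+\varphi(N\setminus S)\,a\cdot b\ge0$. Taking $b=-a$, we have $\varphi(S)\ge\varphi(N\setminus S)$. Exchanging $S$ and its complement gives equality. Thus $\varphi=\varphi(N)\varphi^*$, and $\varphi(N)>0$ because the rule is not identically zero. ■

The rule can be written in the form $\sum_i\mu_iv_i$ used in [17]. Suppose no two reports are parallel. The divergence theorem, applied to the Gaussian density on $F(v)$, gives
$$d^*(v)=\sum_i\mu_iv_i,\qquad \mu_i=\Pr\big(v_j\cdot\xi>0\text{ for all }j\ne i\ \big|\ v_i\cdot\xi=0\big). \tag{8}$$
A party's weight is the probability that all the others favor a proposal to which it is indifferent. For two parties, $d^*=\frac12(v_1+v_2)$. For three, $\mu_i=(\pi-\psi_i)/2\pi$, where $\psi_i$ is the angle between the projections of the other two reports on $v_i^\perp$.

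### 2.1 Other feasible cones and other measures of size

The construction uses both the Euclidean norm and the feasibility of all directions. We now show that both are needed. The main tool is an identity that does not involve efficiency. Given an orthonormal pair $(e,e')$, write $a_\theta=\cos\theta\,e+\sin\theta\,e'$.

**Lemma 7** *Let $n=2$ and $l\ge2$. Let $d$ be strategy-proof, with $a\cdot d(a,b)\ge0$ and $b\cdot d(a,b)\ge0$ for all $a,b$. Put $x(a)=d(a,a)$.*

*(a) For almost every $b$, and all $a\neq 0$,*
$$a\cdot\big[d(a,b)+d(b,-a)-x(b)\big]=0. \tag{9}$$

*(b) For almost every $(e,e')$, there is a locally bounded measurable $Q:R\to R^l$ such that, for almost all $\theta<\eta<\theta+\pi$,*
$$d(a_\theta,a_\eta)=Q(\eta)-Q(\theta+\pi),\qquad x(a_\theta)=Q(\theta)-Q(\theta+\pi). \tag{10}$$

**Proof.** Consider the distributions $M_{jkm}=\partial^2d_m/\partial a_j\partial b_k$. Since $d$ is a gradient in each report, $M$ is symmetric in all three indices. Homogeneity gives $\sum_ja_jM_{jkm}=0$ and $\sum_kb_kM_{jkm}=0$. So contracting any index of $M$ with $a$ or $b$ gives zero.

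Pull these identities back by the submersion $(e,e',s,t,\theta,\eta)\mapsto(sa_\theta,ta_\eta)$, where $s,t>0$ and $\theta<\eta<\theta+\pi$. The derivative of $a_\theta$ is a linear combination of $a_\theta$ and $a_\eta$ with smooth coefficients. Hence $\partial_\theta\partial_\eta\,d(a_\theta,a_\eta)=0$ as a distribution. By Fubini's theorem, this holds on the strip $\theta<\eta<\theta+\pi$ for almost every fixed $(e,e')$. Since the strip is convex,
$$d(a_\theta,a_\eta)=P(\theta)+Q(\eta)\quad\text{almost everywhere},$$
with $P,Q$ locally bounded and measurable.

For almost every $(e,e')$ and $\theta$, the function $U$ of Lemma 1(c) is differentiable at $a_\theta$, and $\theta$ and $\theta+\pi$ are Lebesgue points of $Q$. Letting $\eta\downarrow\theta$ gives $P(\theta)+Q(\theta)=x(a_\theta)$.

Next, $0\le a\cdot d(a,b)\le(a+b)\cdot d(a,b)$, and the last term tends to zero as $b\to-a$. Letting $\eta\uparrow\theta+\pi$ therefore gives $a_\theta\cdot[P(\theta)+Q(\theta+\pi)]=0$.

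If $(\theta,\eta)$ is in the strip, so is $(\eta,\theta+\pi)$. Thus, almost everywhere,
$$d(a_\theta,a_\eta)+d(a_\eta,-a_\theta)-x(a_\eta)=P(\theta)+Q(\theta+\pi). \tag{11}$$
This proves (9) for almost every $(a,b)$. The left side of (9) equals $u_1(a,b)-u_2(b,-a)-a\cdot x(b)$, which is continuous in $a$. This proves (a).

The gradient of that expression in $a$ is, almost everywhere, the vector in brackets in (9). That vector therefore vanishes almost everywhere. By (11), $P(\theta)=-Q(\theta+\pi)$ almost everywhere, which proves (b). ■

A norm is *strictly convex* if its unit sphere contains no line segment.

**Theorem 8** *Let $n\ge2$ and $l\ge3$. Let $K$ be a closed convex cone with non-empty interior in $R^l$, and measure size by a strictly convex norm $\|\cdot\|$. An efficient, Pareto improving, strategy-proof rule exists if and only if $K=R^l$ and the norm comes from an inner product.*

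**Proof.** Sufficiency follows from Theorem 6 by a linear change of coordinates. For necessity, let parties $2,\dots,n$ submit a common report. We may then assume $n=2$ and apply Lemma 7. Let $B$ be the unit ball and $h$ its support function. By strict convexity, $h$ is continuously differentiable away from zero, and $\nabla h(b)$ is the unique maximizer of $b\cdot y$ on $B$.

*Step 1: $K=R^l$.* Suppose not. The open sets
$$\{b\ne0\mid\nabla h(b)\notin K\},\qquad \{b\mid b\cdot y>0\text{ for some }y\in K\}$$
are non-empty and cover the connected set $R^l\setminus\{0\}$. So they intersect. Choose $b$ in the intersection for which (9) holds.

By Pareto improvement, $b\cdot x(b)>0$. By efficiency, $x(b)/\|x(b)\|$ maximizes $b\cdot y$ on $B\cap K$. If this point were interior to $K$, it would equal $\nabla h(b)$. Hence $x(b)$ is on the boundary of $K$.

Choose $a\ne0$ with $a\cdot y\ge0$ on $K$ and $a\cdot x(b)=0$. By (9), the non-negative numbers $a\cdot d(a,b)$ and $a\cdot d(b,-a)$ sum to zero. Thus $a\cdot d(a,b)=0$. But adding a small interior vector of $K$ to $x(b)$ gives an element of $F(a,b)$. This contradicts Pareto improvement.

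*Step 2: the efficient changes for reports in a plane.* Now $K=R^l$, and efficiency gives $x(a)=r(a)\nabla h(a)$ with $r(a)>0$. The function $r=U/h$ is locally Lipschitz. Its gradient is zero almost everywhere, since $\nabla U=x$ almost everywhere. So $r$ is constant, and we scale the rule to make $x=\nabla h$. In particular, $x$ is continuous and odd.

Fix a pair $(e,e')$ for which Lemma 7(b) holds. Let $\Pi$ be its span and $\pi_\Pi$ the orthogonal projection on $\Pi$. Define
$$\Gamma=\{t\,x(c)\mid t\ge0,\ c\in\Pi\setminus\{0\}\}.$$
This cone is closed and $\Gamma=-\Gamma$. For independent $a,b\in\Pi$, efficiency and separation show that $d(a,b)$ maximizes some convex combination of $a$ and $b$ on the ball of radius $\|d(a,b)\|$. Hence $d(a,b)\in\Gamma$.

Each boundary point of $\pi_\Pi B$ has exactly one preimage in $B$. It is $x(c)$, where $c\in\Pi$ is a supporting normal at the point. Conversely, each such $x(c)$ projects to a boundary point. Therefore
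$$\Gamma=\{y+\gamma(y)\mid y\in\Pi\}$$
for a map $\gamma:\Pi\to\Pi^\perp$ with $\gamma(ty)=t\gamma(y)$ for all real $t$. We shall show that $\gamma$ is linear.

*Step 3: a closed curve with all its chords in $\Gamma$.* By (10), almost everywhere on the strip,
$$Q(\eta)-Q(\theta)=d(a_\theta,a_\eta)-x(a_\theta).$$
By Lemma 1(c) and compactness, the right side tends to zero uniformly as $\eta-\theta\downarrow 0$. So we may take $Q$ continuous. The second equation in (10) then holds for all $\theta$. Since $x$ is odd, $Q$ has period $2\pi$. The first equation, with continuity and $\Gamma=-\Gamma$, gives
$$Q(\eta)-Q(\zeta)\in\Gamma\quad\text{for all }\eta,\zeta. \tag{12}$$

The inequalities $a\cdot d\ge0$ and $b\cdot d\ge0$, inserted in (10), say that $Q(\theta)$ maximizes $a_\theta\cdot y$ over the curve $Q$. Let $q=\pi_\Pi Q$, and let $C$ be the convex hull of its range. Then $q$ is a continuous selection of subgradients of the support function of $C$. So each supporting line meets $C$ in a single point $q(\theta)$. The set $C$ has an interior in $\Pi$, since $C-C$ contains the boundary of $\pi_\Pi B$. Thus $C$ is strictly convex and $q$ traces its boundary $\partial C$.

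By (12), we can write $Q=q+z(q)$ for a map $z:\partial C\to\Pi^\perp$ satisfying
$$z(y)-z(y')=\gamma(y-y'),\qquad y,y'\in\partial C. \tag{13}$$

*Step 4: $\gamma$ is linear.* Choose any non-zero $\alpha\in\Pi$. The two supporting lines parallel to $\alpha$ touch $C$ at points $y_+$ and $y_-$. Put $\beta=y_+-y_-$. Then $\alpha,\beta$ are independent, and no point of $\partial C$ has supporting lines in both directions. Subtracting one linear map from both $\gamma$ and $z$ preserves (13). So we may suppose $\gamma(\alpha)=\gamma(\beta)=0$, and must prove $\gamma=0$.

For $y\in\partial C$, let $\sigma(y)$ and $\tau(y)$ be the other ends of the chords through $y$ parallel to $\alpha$ and $\beta$. If the line is supporting, the other end is $y$ itself. The maps $\sigma,\tau$ are continuous involutions of $\partial C$. Also $\sigma(y)\ne\tau(y)$, since equality would force both to equal $y$. By (13), $z(\sigma(y))=z(y)=z(\tau(y))$. Hence $\gamma(\sigma(y)-\tau(y))=0$.

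Take any non-zero $c\in\Pi$. The continuous function $c\cdot(\sigma(y)-\tau(y))$ is non-negative where $\sigma(y)$ maximizes $c$ on $C$, and non-positive where $\tau(y)$ does. It therefore has a zero. So every line through the origin in $\Pi$ contains a non-zero vector $\sigma(y)-\tau(y)$, and $\gamma=0$.

*Step 5: the norm is Euclidean.* We have shown that $\Gamma$ is a two-dimensional subspace. For non-zero $a\in\Pi$ and $k\in\Gamma^\perp$,
$$h(a+k)\ge(a+k)\cdot x(a)=h(a).$$
Thus $\Gamma^\perp$ is complementary to $\Pi$, and the projection on $\Pi$ along $\Gamma^\perp$ has norm one for the norm $h$. Such a projection exists for almost every plane, and by compactness for every plane. By Kakutani's theorem, $h$ comes from an inner product. So does its dual norm $\|\cdot\|$. ■

## 3 Applications and Examples

Size is Euclidean throughout this section.

### 3.1 The two programs

Say that a rule *follows* Program 1 or Program 2, with fixed $\{c_i\}$ or $\{\lambda_i\}$, if it chooses a positive multiple of the solution when $F(v)\ne\emptyset$, and zero otherwise. The multiple may depend on the profile in any way.

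**Corollary 9** *Let $K=R^l$, $l\ge3$. If $n\ge3$, no strategy-proof rule follows either program. If $n=2$, one does exactly when the two weights are equal. Its speed must then be proportional to $\cos(\theta/2)$, where $\theta$ is the angle between the reports.*

**Proof.** A rule that follows either program is efficient and Pareto improving [17, Theorem 3]. If it is strategy-proof, it is a multiple of $d^*$. So $d^S(a,b)$ is proportional to $a+b$ for every non-empty proper subset $S$. Take $a,b$ independent.

The first order condition of Program 2 is $d=\sum_i\lambda_iv_i/(v_i\cdot d)$. It requires $\sum_{i\in S}\lambda_i=\frac12$ for every such $S$. This is possible only for $n=2$ and equal weights.

A solution $y$ of Program 1 satisfies $c_iv_i\cdot y\ge y\cdot y$, with equality for the parties that receive positive weight. Since $y$ is proportional to $a+b$, both camps receive weight, and $\min_{i\in S}c_i=\min_{i\notin S}c_i$. Hence all $c_i$ are equal. For $n\ge3$, take the profile of the Introduction, with parties $4,\dots,n$ repeating $v_3$. The solution of Program 1 has third coordinate zero. By (8), applied to the three distinct reports, $d^*$ has a positive third coordinate. So no strategy-proof rule follows Program 1.

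For $n=2$ and equal weights, both programs give the direction of $d^*=\frac12(a+b)$, whose length is $\cos(\theta/2)$. ■

### 3.2 The process and its speed

Let $f_1,\dots,f_n$ be welfare functions on an open subset of $R^l$, with locally Lipschitz gradients. Let $x_0$ be the initial position, and let $X$ be the set of $x$ with $f_i(x)\ge f_i(x_0)$, all $i$.

**Proposition 10** *Suppose $X$ is compact and no $\nabla f_i$ vanishes on $X$. Then*
$$\dot x=d^*(\nabla f_1(x),\dots,\nabla f_n(x)),\qquad x(0)=x_0,$$
*has a unique solution for all $t\ge0$. If a Pareto improving change exists at $x_0$, every $f_i$ is strictly increasing along the path. No Pareto improving change exists at an accumulation point of the path.*

**Proof.** By Lemma 2, the vector field is locally Lipschitz near $X$. No $f_i$ decreases, so the solution stays in $X$ and exists for all time. The rest points are exactly the points with no Pareto improving change. By uniqueness, a path that starts elsewhere never reaches one, and so every $f_i$ increases strictly. The set of accumulation points is invariant, and $f_1$ is constant on it. Thus $\nabla f_1\cdot d^*=0$ there, and the set consists of rest points. ■

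Theorem 6 also shows what Pareto improvement costs in speed. When all reports agree, $|d^*|=1$. When the reports are orthonormal, (8) gives $\mu_i=2^{1-n}$, so
$$|d^*|=\sqrt n\;2^{1-n}.$$
For $K=R^l$ and $l\ge\max\{n,3\}$, every efficient, Pareto improving, strategy-proof rule therefore slows by this exponential factor when interests are orthogonal.

Other rules in Theorem 5 are faster. The game $\varphi(S)=|S|/n$ gives the average of the reports, as in [3], with speed $1/\sqrt n$ at the same profile. For odd $n$, the majority game gives each report the weight $\binom{n-1}{(n-1)/2}2^{1-n}$, so its speed tends to $\sqrt{2/\pi}$. For $n\ge3$, both rules harm some party at some profile.

### 3.3 Exchange processes

In an exchange economy, the feasible changes at an interior allocation form the subspace of net trades $(z_1,\dots,z_n)$ with $\sum_iz_i=0$. Trader $i$'s gradient has a unit vector $V_i$ in the $i$th block and zeros elsewhere. Applying $d^*$ to the projected gradients gives an efficient, Pareto improving, strategy-proof exchange process. The same formula applies with consumption externalities, provided no projected gradient is zero.

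Without externalities, the projected gradients all have length $\sqrt{1-1/n}$. The game $\varphi(S)=|S|$ therefore gives a constant multiple of
$$z_i=V_i-\frac1n\sum_jV_j .$$
This is the M70 process [7], which Yun shows to be efficient and Pareto improving. It belongs to the family of Theorem 5, and so is also strategy-proof. There is no conflict with Theorem 6, because these traders can report only gradients of a special form. We do not claim uniqueness on such restricted domains.

### 3.4 Two policy instruments

Uniqueness fails for $l=2$. Let $k(a)=|a|\cos3\vartheta(a)$, where $\vartheta(a)$ is the polar angle of $a$. For unit vectors $a,b$ at angle $\theta$, put
$$d(a,b)=\tfrac12(a+b)+\varepsilon\big(\nabla k(a)-\nabla k(b)\big).$$
For small $\varepsilon>0$, both functions $\frac12|\cdot|\pm\varepsilon k$ are convex, so the rule is strategy-proof.

The map $\nabla k$ is even and smooth on the circle, and the Hessian of $k$ at $a$ annihilates $a$. The added term is therefore $O(\varepsilon\sin\theta)$, and its inner products with $a$ and $b$ are $O(\varepsilon\sin^2\theta)$, uniformly. The vector $\frac12(a+b)$ is at distance $\frac12\sin\theta$ from the lines spanned by $a$ and by $b$. Its inner products with them equal $\frac12(1+\cos\theta)\ge\frac14\sin^2\theta$. So for small $\varepsilon$, the rule is also efficient and Pareto improving. It is not a multiple of $d^*$.

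## References

[1] Barberà, S., A. Bogomolnaia and H. van der Stel, "Strategy-proof Probabilistic Rules for Expected Utility Maximizers," *Mathematical Social Sciences* **35**, 89-103, 1998.

[2] Benjamin, D. J., G. Carroll, O. Heffetz and M. S. Kimball, "Aggregating Local Preferences to Guide Policy," mimeo.

[3] Benjamin, D. J., O. Heffetz, M. S. Kimball and N. Szembrot, "Aggregating Local Preferences to Guide Marginal Policy Adjustments," NBER Working Paper 18787, 2013.

[4] Champsaur, P. and J.-C. Rochet, "On Planning Procedures Which Are Locally Strategy Proof," *Journal of Economic Theory* **30**, 353-369, 1983.

[5] Chen, S. and P. Wang, "Strategy-proof Choice on Strictly Convex Frontiers," arXiv:2609.26302, 2026.

[6] Chen, S. and P. Wang, "Truthful Compromise and Insurance on a Sphere," arXiv:2611.17701, 2026.

[7] D'Aspremont, C. and H. Tulkens, "Commodity Exchanges as Gradient Processes," *Econometrica* **48**, no. 2, 1980.

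[8] Fujigaki, Y. and K. Sato, "Incentives in the Generalized MDP Procedure for the Provision of Public Goods," *Review of Economic Studies* **48**, 473-485, 1981.

[9] Gibbard, A., "Manipulation of Schemes that Mix Voting with Chance," *Econometrica* **45**, 665-681, 1977.

[10] Hagerty, K. M. and W. P. Rogerson, "Robust Trading Mechanisms," *Journal of Economic Theory* **42**, 94-107, 1987.

[11] Hylland, A., "Strategy Proofness of Voting Procedures with Lotteries as Outcomes and Infinite Sets of Strategies," mimeo, 1980.

[12] John, F., "The Ultrahyperbolic Differential Equation with Four Independent Variables," *Duke Mathematical Journal* **4**, 300-322, 1938.

[13] Kakutani, S., "Some Characterizations of Euclidean Space," *Japanese Journal of Mathematics* **16**, 93-97, 1939.

[14] Laffont, J.-J. and E. Maskin, "A Characterization of Strongly Locally Incentive Compatible Planning Procedures with Public Goods," *Review of Economic Studies* **50**, 171-186, 1983.

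[15] Rochet, J.-C., "A Necessary and Sufficient Condition for Rationalizability in a Quasi-linear Context," *Journal of Mathematical Economics* **16**, 191-200, 1987.

[16] Wojtowicz, Z., M. Si, F. Doshi-Velez and A. Procaccia, "Algorithmic Impact Reveals the Hidden Social Choice Structure of Alignment," arXiv:2608.24046, 2026.

[17] Yun, K. K., "Efficient, Pareto Improving Processes," working paper, SUNY at Albany, 2004.
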